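# Nonstochastic Contextual Combinatorial Bandits without Private Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual combinatorial bandits with i.i.d. contexts and adversarial bilinear losses when the learner is deterministic. The adversary then knows which action every context will receive, and is uncertain only about which context will arrive. We determine the minimax regret of this problem up to logarithmic factors. Let contexts have dimension $d$, let actions select at most $m$ of $K$ components, let $\alpha$ be the largest probability of a single context, and set $u=dK\alpha$. Determinism costs $\min\{\sqrt m\,u,\sqrt{mu},m\}$ per round with semi-bandit feedback and $m\min\{u,1\}$ per round with full-bandit feedback. For finitely many contexts and long horizons, both rates are tight up to absolute constants. When contexts have a density, deterministic policies that score each component by a cubic polynomial attain near-optimal semi-bandit regret. Quadratic scores can force regret $\Omega(T^{2/3})$ against the best policy for the realised losses.

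## 1 INTRODUCTION

Algorithms for adversarial bandits randomise, because an adversary who can predict the next action can force linear regret (Cesa-Bianchi and Lugosi, 2006, Section 4.1). Zierahn et al. (2023) invoke this fact in their study of nonstochastic contextual combinatorial bandits, and accordingly replace optimistic methods by randomised ones. Their protocol, however, already contains randomness that the adversary cannot see: the context is drawn after the losses are fixed. We ask whether that randomness is enough. The question matters whenever a decision rule must be disclosed before use and must treat users with identical features identically.

A context is a poor substitute for a coin, since it also determines the loss. Moreover, randomisation serves two purposes in a bandit problem. It hedges against the adversary, and it lets the learner estimate the losses of actions it did not take. A single assignment of actions to contexts must now do both.

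We quantify how well this can be done. For contexts uniform on $N\ge d$ points, our results give the following worst-case rates, up to logarithmic factors.

| | Semi-bandit | Full-bandit |
|---|---|---|
| Regret with private coins | $\sqrt{dmKT}$ | $m^{3/2}\sqrt{dKT}$ |
| Extra regret per round without them, $u=dK/N$ | $\min\{\sqrt m\,u,\sqrt{mu},m\}$ | $m\min\{u,1\}$ |
| Nontrivial learning requires | $N\gtrsim dK/m$ | $N\gtrsim dK$ |
| Determinism is free once | $N\gtrsim\sqrt{dKT}$ | $N\gtrsim\sqrt{dKT/m}$ |

The obvious approach draws an action independently for each context and announces the result. Its hedging error can be $\sqrt{mu}$ per round, which is negligible only when $N\gtrsim T$. Our main tool is a correlated rounding that reduces this error to $\sqrt m\,u$ while preserving exploration. We also ask how complicated the announced policy must be, and find a threshold between polynomial scores of degree two and degree three.

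Replacing mixed strategies by functions of a random signal is known as purification (Dvoretzky et al., 1951; Aumann et al., 1983). The closest work in learning that we know of derandomises classifiers and predictors in the batch setting (Cotter et al., 2019; Noarov and Roth, 2026), where no exploration is needed. We are not aware of earlier regret bounds for deterministic learners in our setting.

Among randomised learners, Neu and Olkhovskaya (2020) treat $m=1$. Dai et al. (2023) and Liu et al. (2023) avoid assumptions on the smallest eigenvalue $\lambda_{\min}$ of the context covariance in adversarial linear contextual bandits. For combinatorial actions, Zierahn et al. (2023) obtain the first row of the table with $\max\{d,m/\lambda_{\min}\}$ in place of $d$, and ask whether the resulting extra factor $\sqrt m$ is necessary. The bounds of Li et al. (2025) also depend on $1/\lambda_{\min}$. Our analysis removes both the eigenvalue and the extra factor.

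Section 2 introduces the setting and the algorithm, and Section 3 the rounding. Sections 4 and 5 treat the two feedback models, and Section 6 gives lower bounds. All proofs are in the appendices.

## 2 PRELIMINARIES

The action set $\mathcal A\subseteq\{0,1\}^K$ satisfies $\|a\|_1\le m\le K$ for all $a\in\mathcal A$. Contexts follow a known distribution $\mathcal D$ whose support $\mathcal X$ is compact and spans $\mathbb R^d$. A matrix $\Theta\in\mathbb R^{d\times K}$ is *admissible* if $\|\Theta^\top x\|_\infty\le1$ on $\mathcal X$. A *policy* is a measurable map $\pi:\mathcal X\to\mathcal A$. In each round $t$:

1. The learner announces a policy $\pi_t$.
2. The adversary, knowing $\pi_t$ and the past, picks an admissible $\Theta_t$.
3. A fresh context $X_t\sim\mathcal D$ is revealed, and the learner plays $A_t=\pi_t(X_t)$.
4. The learner observes $X_t^\top\Theta_t\odot A_t$ (semi-bandit) or $X_t^\top\Theta_tA_t$ (full-bandit), where $\odot$ is the elementwise product.

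We call such a learner *transparent*. Every deterministic learner in the protocol of Zierahn et al. (2023) is transparent, since their nonoblivious adversary can compute $\pi_t$. Our algorithms are deterministic. Our lower bounds also cover learners that toss coins to choose $\pi_t$.

With $\mathcal L_t(\pi)=\int x^\top\Theta_t\pi(x)\,d\mathcal D(x)$, define
$$\mathcal R_T=\sup_\pi\mathbb E\sum_{t=1}^T\big(\mathcal L_t(\pi_t)-\mathcal L_t(\pi)\big),\qquad \mathcal R_T^*=\mathbb E\sup_\pi\sum_{t=1}^T\big(\mathcal L_t(\pi_t)-\mathcal L_t(\pi)\big).$$
The first is the regret of Zierahn et al. (2023), and $\mathcal R_T\le\mathcal R_T^*\le2mT$.

**Additional notation.** Let $\alpha=\max_x\mathcal D(\{x\})$, $u=dK\alpha$, $H=m\ln(eK/m)$, and
$$\beta=\sqrt m\min\{u,\sqrt u\},\qquad \rho_{\rm semi}=\min\{\beta,m\},\qquad \rho_{\rm full}=m\min\{u,1\}.$$

To treat both feedback models together, we split each action into its observed *components*:

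- semi-bandit: $C(a)=\{\boldsymbol e_k:a_k=1\}$, $\kappa=1$ and $\rho=\rho_{\rm semi}$;
- full-bandit: $C(a)=\{a/m\}$, $\kappa=m$ and $\rho=\rho_{\rm full}$.

Then $a=\kappa\sum_{c\in C(a)}c$. We call $x\otimes c\in\mathbb R^{dK}$ a *feature*. Its loss $\ell_t(x\otimes c)=x^\top\Theta_tc\in[-1,1]$ is linear in the feature, and the learner observes $\ell_t(X_t\otimes c)$ for each $c\in C(A_t)$.

A *mixed policy* $q$ assigns a distribution $q(\cdot|x)$ on $\mathcal A$ to each context. We write $\mathbb E_q$ for the expectation over $X\sim\mathcal D$ and $A\sim q(\cdot|X)$. Define a measure $\mu_q$ on features and a matrix $\Psi_q$ by
$$\int f\,d\mu_q=\mathbb E_q\sum_{c\in C(A)}f(X\otimes c),\qquad \Psi_q=\int zz^\top d\mu_q(z).$$
In the semi-bandit setting, $\Psi_q$ is block diagonal with blocks $\mathbb E_q[A_kXX^\top]$. For $S\succeq0$, let
$$\tau_S(z)=\sup_y\,(2y^\top z-y^\top Sy).$$
This equals $z^\top S^+z$ on the range of $S$ and is infinite elsewhere, where $S^+$ is the pseudoinverse.

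**Estimators.** Write $\Psi_t=\Psi_{\pi_t}$ and $\tau_t=\tau_{\Psi_t}$. We start from the least-squares estimators of Zierahn et al. (2023), flattened to vectors:
$$\widehat\theta_t=\Psi_t^+\sum_{c\in C(A_t)}(X_t\otimes c)\,\ell_t(X_t\otimes c).$$
A deterministic policy can leave $\Psi_t$ singular. We therefore give poorly explored features the smallest possible loss, and give the others a bonus in the manner of Exp3.P (Auer et al., 2002):
$$\widehat\ell_t(z)=\begin{cases}\operatorname{clip}_{[-L,L]}\big(z^\top\widehat\theta_t\big)-\tau_t(z)/L&\text{if }\tau_t(z)\le L,\\-1&\text{otherwise.}\end{cases}\tag{1}$$
Let $\mathbb E_t$ condition on everything that precedes the draw of $X_t$.

**Lemma 1.** *Let $L\ge1$ and $0<\eta\le1/(4L)$. For every feature $z$, with $\bar\tau=\min\{\tau_t(z),L\}$,*
$$|\widehat\ell_t(z)|\le2L,\qquad \mathbb E_t\widehat\ell_t(z)\ge\ell_t(z)-\frac{2\bar\tau}L,\qquad \mathbb E_t\widehat\ell_t(z)^2\le4\bar\tau,\qquad \mathbb E_te^{\eta(\widehat\ell_t(z)-\ell_t(z))}\le1.$$

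> **Algorithm 1** Rounded FTRL
>
> **Require:** $L\ge1$ and $0<\eta\le1/(4L)$. For $t=1,\dots,T$:
> 1. Compute a mixed policy $q_t$ from past estimates, using (3) or (4) below.
> 2. Round $q_t$ to a policy $\pi_t$ and announce it.
> 3. Play $\pi_t(X_t)$ and form $\widehat\ell_t$ by (1).

**Regret decomposition.** We measure what rounding does to hedging and to exploration by
$$\delta(q,\pi)=\sup_{\Theta\text{ admissible}}\big|\mathbb E_\pi[X^\top\Theta A]-\mathbb E_q[X^\top\Theta A]\big|,\qquad V_L(q,\pi)=\int\min\{\tau_{\Psi_\pi},L\}\,d\mu_q.$$
Following Neu and Olkhovskaya (2020), we analyse a separate auxiliary game at each context. Let $p_t(c|x)$ be the probability that $c\in C(A)$ when $A\sim q_t(\cdot|x)$. Both of our choices of $q_t$ will satisfy, for all $x$ and $a$,
$$\sum_{t,c}p_t(c|x)\widehat\ell_t(x\otimes c)-\sum_t\sum_{c\in C(a)}\widehat\ell_t(x\otimes c)\le\frac H\eta+\eta\sum_{t,c}p_t(c|x)\widehat\ell_t(x\otimes c)^2.\tag{2}$$

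**Lemma 2.** *Suppose that (2) holds, and that $\delta(q_t,\pi_t)\le\delta$ and $V_L(q_t,\pi_t)\le V$ in every round. Then*
$$\mathcal R_T^*\le\delta T+\kappa\Big(\frac{2H}\eta+\Big(4\eta+\frac2L\Big)VT\Big).$$

A learner with private coins can play $q_t$ itself, so that $\delta=0$ and $V\le dK$. The same proof then gives regret $O(\kappa\sqrt{dKHT})$ for every $\mathcal D$.

## 3 ROUNDING MIXED POLICIES

The quantity $\delta$ depends on $dK$ first moments, which must be matched very accurately. The quantity $V_L$ depends on many more second moments, but these need only be preserved up to a constant factor. We exploit this difference by repeatedly halving the randomness at each context, using a vector-balancing theorem to control both kinds of moments at once.

**Lemma 3.** *Let $L>0$ satisfy $\alpha L\ln(12dK)\le10^{-4}$. For every mixed policy $q$ there is a policy $\pi$ with*
$$\delta(q,\pi)\le43\beta,\qquad V_L(q,\pi)\le2dK,$$
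*and with $q(\pi(x)|x)>0$ at every atom $x$ of $\mathcal D$.*

The logarithm comes from matrix concentration. Over long horizons it is enough that most features can be estimated at all, and then the logarithm can be avoided.

**Lemma 4.** *If $\mathcal X$ is finite, then for every mixed policy $q$ there is a policy $\pi$ with*
$$\delta(q,\pi)\le46\beta,\qquad \mu_q\{z:\tau_{\Psi_\pi}(z)=\infty\}\le3u.$$

## 4 SEMI-BANDIT SETTING

We take $q_t(\cdot|x)$ to be a distribution on $\mathcal A$ with mean
$$\operatorname*{arg\,min}_{p\in\operatorname{Conv}(\mathcal A)}\ \sum_{k=1}^K\Big(\eta p_k\sum_{s<t}\widehat\ell_s(x\otimes\boldsymbol e_k)+p_k\ln p_k-p_k\Big).\tag{3}$$
Inequality (2) is the standard guarantee for this update. It holds for any estimates with $\eta|\widehat\ell_t|\le1/2$ (Audibert et al., 2014; Zierahn et al., 2023, proof of Lemma 4). Combining Lemmas 2, 3 and 4 gives our first regret bound.

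**Theorem 5.** *With semi-bandit feedback, a deterministic learner achieves*
$$\mathcal R_T^*\le14\sqrt{dKHT}+43\beta T+4\cdot10^4\,uT\ln(12dK),$$
*and hence $\mathcal R_T^*=O\big(\sqrt{dKHT}+\rho_{\rm semi}T\ln(12dK)\big)$. If $\mathcal X$ is finite, a deterministic learner achieves $\mathcal R_T^*\le55\rho_{\rm semi}T+C_{\mathcal D,\mathcal A}\sqrt T$, where $C_{\mathcal D,\mathcal A}$ does not depend on $T$.*

**Simple policies.** If $\mathcal D$ has no atoms, the linear term vanishes, but the policies of Lemma 3 may be very irregular. An *index policy of degree $r$* has the form
$$\pi(x)=\operatorname*{arg\,min}_{a\in\mathcal A}\sum_{k=1}^Ka_kf_k(x),$$
where the $f_k$ are polynomials of degree at most $r$ and ties are broken in a fixed order. Evaluating it takes one linear optimisation over $\mathcal A$. The best policy for any fixed losses has degree one. For the learner, degree three suffices.

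**Lemma 6.** *Let $\mathcal D$ have a density on an affine subspace of positive dimension, and let $q(a|x)>0$ for all $a$ and $x$. Some index policy of degree three has the same moments $\mathbb E[A_kX]$ and $\mathbb E[A_kXX^\top]$, $k\in[K]$, as $q$.*

**Theorem 7.** *For such $\mathcal D$, a deterministic semi-bandit learner using only index policies of degree three achieves $\mathcal R_T^*\le14\sqrt{dKHT}+m$.*

## 5 FULL-BANDIT SETTING

Here we use exponential weights,
$$q_t(a|x)\propto\exp\Big(-\eta\sum_{s<t}\widehat\ell_s(x\otimes a/m)\Big).\tag{4}$$
Since $\ln|\mathcal A|\le H$ and $\eta|\widehat\ell_t|\le1/2$, inequality (2) is the usual second-order bound for this update (Auer et al., 2002). The hedging error is the same as before. An unexplored feature now stands for a whole action and costs a factor $m$ more, so exploration determines the linear term.

**Theorem 8.** *With full-bandit feedback, a deterministic learner achieves*
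$$\mathcal R_T^*\le14m\sqrt{dKHT}+43\beta T+4\cdot10^4\,muT\ln(12dK),$$
*and hence $\mathcal R_T^*=O\big(m\sqrt{dKHT}+\rho_{\rm full}T\ln(12dK)\big)$. If $\mathcal X$ is finite, a deterministic learner achieves $\mathcal R_T^*\le55\rho_{\rm full}T+C_{\mathcal D,\mathcal A}\sqrt T$.*

## 6 LOWER BOUNDS

The two linear terms are necessary for different reasons. In the semi-bandit construction, the average actions available to the learner lie on a lattice with large holes. In the full-bandit construction, the adversary rewards an action only when the announced policy cannot detect it.

**Theorem 9.** *There is an absolute constant $c_0>0$ such that the following holds in either feedback model. For all positive integers $d$, $n$ and $m\le K$, there are an action set and a uniform distribution on $dn$ contexts for which every transparent learner can be forced to suffer $\mathcal R_T\ge c_0\rho T$, for every $T$.*

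Adding the known non-contextual lower bounds completes the characterisation.

**Corollary 10.** *Let $K\ge2m$, $0<\alpha\le1/d$ and $T\ge C_0dmK$, for a large enough absolute constant $C_0$. In the worst case over action sets and over distributions with atoms of mass at most $\alpha$, the minimax regret of deterministic learners is*
$$\widetilde\Theta\big(\kappa\sqrt{dmKT}+\rho T\big).$$
*This holds for both $\mathcal R_T$ and $\mathcal R_T^*$, and also for transparent learners.*

Finally, the degree in Theorem 7 cannot be lowered.

**Theorem 11.** *Let $d=K=2$, $\mathcal A=\{\boldsymbol e_1,\boldsymbol e_2\}$ and $T\ge8$. There is a distribution with a density on the line $\{(1,s):s\in\mathbb R\}$ for which every transparent learner using index policies of degree two can be forced to suffer $\mathcal R_T^*\ge T^{2/3}/500$.*

## 7 DISCUSSION

For fixed $d$ and $K$, about $\frac12\log_2T$ bits of min-entropy per context replace all of the learner's private randomness, and in the worst case fewer do not.

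Several questions remain. Our algorithms use exact expectations under $\mathcal D$, and we make no claim about their running time. A logarithmic gap remains at intermediate horizons. Theorem 11 concerns $\mathcal R_T^*$ and a density that depends on $T$, and we do not know whether degree two suffices for $\mathcal R_T$. We also do not know whether index policies of bounded degree suffice with full-bandit feedback.

## References

Audibert, J.-Y., Bubeck, S., and Lugosi, G. (2014). Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1).

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1).

Aumann, R. J., Katznelson, Y., Radner, R., Rosenthal, R. W., and Weiss, B. (1983). Approximate purification of mixed strategies. *Mathematics of Operations Research*, 8(3).

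Banaszczyk, W. (1998). Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 12(4).

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Cohen, A., Hazan, T., and Koren, T. (2017). Tight bounds for bandit combinatorial optimization. In *Conference on Learning Theory*.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. In *Innovations in Theoretical Computer Science*.

Cotter, A., Gupta, M., and Narasimhan, H. (2019). On making stochastic classifiers deterministic. In *Advances in Neural Information Processing Systems*.

Dai, Y., Luo, H., Wei, C.-Y., and Zimmert, J. (2023). Refined regret for adversarial MDPs with linear function approximation. In *International Conference on Machine Learning*.

Dantzig, G. B. and Wald, A. (1951). On the fundamental lemma of Neyman and Pearson. *Annals of Mathematical Statistics*, 22(1).

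Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 22(1).

Harshaw, C., Sävje, F., Spielman, D. A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Li, M., Schneider, P. J., Aleksić, J., and Kuhn, D. (2025). Efficient best-of-both-worlds algorithms for contextual combinatorial semi-bandits. arXiv:2508.18768.

Liu, H., Wei, C.-Y., and Zimmert, J. (2023). Bypassing the simulator: Near-optimal adversarial linear contextual bandits. arXiv:2309.00814.

Lovász, L., Spencer, J., and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2).

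Neu, G. and Olkhovskaya, J. (2020). Efficient and robust algorithms for adversarial linear contextual bandits. In *Conference on Learning Theory*.

Noarov, G. and Roth, A. (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4).

Zierahn, L., van der Hoeven, D., Cesa-Bianchi, N., and Neu, G. (2023). Nonstochastic contextual combinatorial bandits. In *International Conference on Artificial Intelligence and Statistics*.

## A DETAILS OF SECTION 2 (PRELIMINARIES)

**Proof of Lemma 1.** We drop $t$ and $z$ from the notation. If $\tau>L$, all claims follow from $\widehat\ell=-1\in[\ell-2,\ell]$ and $\bar\tau=L\ge1$.

Otherwise $z$ lies in the range of $\Psi$, so $Z=z^\top\widehat\theta$ has mean $\ell$. At most one term of $\widehat\theta$ contributes to $Z$, because in the semi-bandit setting $\Psi$ is block diagonal. Hence $\mathbb EZ^2\le z^\top\Psi^+\Psi\Psi^+z=\tau$.

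Let $Y$ be the clipped value of $Z$. Since $|Y-Z|\le Z^2/(4L)$, we have $|\mathbb EY-\ell|\le\tau/(4L)$, which gives the second claim. The first holds because $|\widehat\ell|\le L+1$. The third holds because $\mathbb E\widehat\ell^2\le2\tau+2\tau^2/L^2\le4\tau$. Finally, $e^y\le1+y+y^2$ for $|y|\le1$, so
$$\mathbb Ee^{\eta Y}\le1+\eta\ell+\frac{\eta\tau}{4L}+\eta^2\tau\le e^{\eta\ell+\eta\tau/L}.\qquad\square$$

**Proof of Lemma 2.** Replacing the loss of $\pi_t$ by that of $q_t$ costs at most $\delta T$. Fix $x$ and let $Y_c=\sum_t(\widehat\ell_t-\ell_t)(x\otimes c)$. By (2), the regret of $(q_t)$ at $x$ against the best action is at most $\kappa$ times
$$\frac H\eta+\sum_{t,c}p_t(c|x)\big(\ell_t-\widehat\ell_t+\eta\widehat\ell_t^{\,2}\big)(x\otimes c)+\max_{a\in\mathcal A}\sum_{c\in C(a)}Y_c.$$
Take expectations and integrate over $x\sim\mathcal D$. By Lemma 1, the middle term contributes at most $(2/L+4\eta)VT$.

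Lemma 1 also gives $\mathbb Ee^{\eta Y_c}\le1$. With full-bandit feedback, the last term therefore has expectation at most $\ln|\mathcal A|/\eta\le H/\eta$. With semi-bandit feedback, apply $y\le\ln(K/m)+(m/K)e^y$ to each $\eta Y_c$. This bounds the expectation by $(m\ln(K/m)+m)/\eta=H/\eta$. $\square$

## B DETAILS OF SECTION 3 (ROUNDING MIXED POLICIES)

We use four known results.

- **Purification** (Dvoretzky et al., 1951). Given a finite atomless measure on $\mathcal X$ and finitely many bounded measurable functions on $\mathcal X\times\mathcal A$, every mixed policy can be replaced by a policy that gives each function the same integral.
- **Vector balancing** (Banaszczyk, 1998). If a closed convex set has standard Gaussian measure at least $1/2$, then any finite family of vectors of Euclidean norm at most $1/5$ has a signed sum in that set.
- **Gaussian series** (Tropp, 2012). For symmetric $n\times n$ matrices with $\sum_rM_r^2\preceq\sigma^2I$ and independent standard Gaussians $g_r$, we have $\mathbb P(\|\sum_rg_rM_r\|_{\rm op}\ge s)\le2ne^{-s^2/(2\sigma^2)}$.
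- **Kiefer–Wolfowitz** (Lattimore and Szepesvári, 2020, Theorem 21.1). Some distribution on $\mathcal X$ has a second moment matrix $G$ with $x^\top G^{-1}x\le d$ on $\mathcal X$.

Both $\delta$ and $\tau$ are invariant under linear changes of the context coordinates, so we may assume $G=I/d$. Then $\|x\|_2\le1$ on $\mathcal X$, and each column $\theta$ of an admissible matrix satisfies $\|\theta\|_2^2=d\,\theta^\top G\theta\le d$. With $v(x,a)=\sqrt{dK}\,x\otimes a$, it follows that
$$\delta(q,\pi)\le\|\mathbb E_\pi v-\mathbb E_qv\|_2.\tag{5}$$

We first shrink the features that are too influential to survive rounding. The next lemma adapts the leverage reweighting of Cohen et al. (2015) to measures.

**Lemma 12.** *For every mixed policy $q$ and $L>0$ there is a matrix $S\succeq0$ such that, with $w=\min\{1,L/\tau_S\}$,*
$$S=\int w(z)zz^\top d\mu_q\qquad\text{and}\qquad\int\min\{\tau_S,L\}\,d\mu_q\le dK.$$

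*Proof.* Set $w_0=1$, $S_j=\int w_jzz^\top d\mu_q$ and $w_{j+1}=\min\{1,L/\tau_{S_j}\}$. By induction, both sequences are nonincreasing, and $w_j>0$ and $\tau_{S_j}<\infty$ hold $\mu_q$-almost everywhere. Therefore
$$\int\min\{\tau_{S_j},L\}\,d\mu_q=\int w_{j+1}\tau_{S_j}\,d\mu_q=\operatorname{tr}(S_j^+S_{j+1})\le dK.$$
Let $S=\lim_jS_j$. Exchanging the suprema over $j$ and $y$ in the definition of $\tau$ shows that $\tau_{S_j}\uparrow\tau_S$ pointwise. Both claims follow by dominated convergence. $\square$

**Proof of Lemma 3.** Take $S$ and $w$ from Lemma 12, and define
$$M(x,a)=\sum_{z=x\otimes c,\ c\in C(a)}w(z)\,(S^+)^{1/2}zz^\top(S^+)^{1/2}.$$
Each summand has norm at most $L$, and distinct summands occupy distinct blocks. Thus $0\preceq M\preceq LI$. Moreover, $\mathbb E_qM$ is the orthogonal projection onto the range of $S$.

It suffices to find $\pi$ with the stated support property and
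$$\|\mathbb E_\pi M-\mathbb E_qM\|_{\rm op}\le\tfrac12,\qquad\|\mathbb E_\pi v-\mathbb E_qv\|_2\le43\beta.\tag{6}$$
Indeed, $w$ vanishes outside the range of $S$, so the first bound gives $\Psi_\pi\succeq\int wzz^\top d\mu_\pi\succeq S/2$. Then $\tau_{\Psi_\pi}\le2\tau_S$, and so $V_L(q,\pi)\le2dK$. The second bound controls $\delta$ through (5).

*Reduction to finite lists.* On the atomless part of $\mathcal D$, purify $q$ without changing the integrals of $M$ and $v$. If $\alpha=0$, we are done.

Otherwise keep finitely many atoms $x_i$, with masses $\alpha_i$, and give each remaining atom any action in its support. Replace each $q(\cdot|x_i)$ by the uniform distribution on a list of $2^J$ actions from its support, with repetitions allowed. Since $M$ and $v$ are bounded, keeping enough atoms and taking $J$ large changes $\mathbb EM$ by at most $1/20$ and $\mathbb Ev$ by at most $\beta$.

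*Halving.* As in Lovász et al. (1986), we halve the lists for $j=J,\dots,1$. At step $j$, split each list of length $2^j$ into pairs. For a pair $r$ consisting of actions $a,a'$ at $x_i$, let $\omega_r=2^{-j}\alpha_i$ and
$$M_r=\omega_r\big(M(x_i,a)-M(x_i,a')\big),\qquad v_r=\omega_r\big(v(x_i,a)-v(x_i,a')\big).$$
We keep $a$ if $\varepsilon_r=1$ and $a'$ if $\varepsilon_r=-1$. This changes $\mathbb EM$ by $\sum_r\varepsilon_rM_r$ and $\mathbb Ev$ by $\sum_r\varepsilon_rv_r$.

Assume inductively that the current mixed policy satisfies $\mathbb EM\preceq\frac32I$. The inequality $(P-Q)^2\preceq2P^2+2Q^2$ gives
$$M_r^2\preceq2^{1-j}\alpha L\,\omega_r\big(M(x_i,a)+M(x_i,a')\big).$$
Summing over pairs, and using $\|a-a'\|_2^2\le2m$ for the vectors, we obtain
$$\sum_rM_r^2\preceq\sigma_j^2I,\qquad\|v_r\|_2\le\nu_j,\qquad\sum_r\|v_r\|_2^2\le2^{-j}mu,$$
where $\sigma_j^2=3\cdot2^{-j}\alpha L$ and $\nu_j=2^{-j}\alpha\sqrt{2mdK}$.

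Consider the closed convex set of all $(g,y)$, with one coordinate $g_r$ per pair and $y\in\mathbb R^{dK}$, such that
$$\Big\|\sum_rg_rM_r\Big\|_{\rm op}\le\sigma_j\sqrt{2\ln(12dK)},\qquad\Big\|\sum_rg_rv_r\Big\|_2^2\le6\cdot2^{-j}mu,\qquad\|y\|_2^2\le6dK.$$
Each condition fails with Gaussian probability at most $1/6$. For the first this is the Gaussian series bound, and for the others it is Markov's inequality.

Apply Banaszczyk's theorem to the vectors $(\boldsymbol e_r,v_r/\nu_j)/(5\sqrt2)$, an augmentation also used by Harshaw et al. (2024). The resulting signs satisfy
$$\Big\|\sum_r\varepsilon_rM_r\Big\|_{\rm op}\le10\sigma_j\sqrt{\ln(12dK)}\le0.174\cdot2^{-j/2},$$
$$\Big\|\sum_r\varepsilon_rv_r\Big\|_2\le\sqrt{300}\,\min\big\{\sqrt{2^{-j}mu},\ \nu_j\sqrt{dK}\big\}\le\sqrt{300}\cdot2^{-j/2}\beta.$$
Since $\sum_{j\ge1}2^{-j/2}<2.42$, the accumulated changes are at most $0.05+0.43<1/2$ and $\beta+42\beta$. This maintains the induction hypothesis and proves (6). $\square$

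**Proof of Lemma 4.** Draw $\xi(x)\sim q(\cdot|x)$ independently for all $x\in\mathcal X$. Let $W$ be the span of the features $x\otimes c$ with $c\in C(\xi(x))$. Let $W_{-x}$ be the span of those coming from contexts other than $x$. Since $\xi(x)$ is independent of $W_{-x}\subseteq W$,
$$\mathbb E\,\mu_q\{z\notin W\}\le\alpha\,\mathbb E\,\#\{(x,c):c\in C(\xi(x)),\ x\otimes c\notin W_{-x}\}.$$
Distinct features at one context lie in distinct blocks, so each counted feature lies outside the span of all the others. There are at most $dK$ such features, and therefore $\mathbb E\,\mu_q\{z\notin W\}\le u$.

We now reveal only enough of $\xi$ to certify $W$. Let $W'$ be the span of the features of all pairs $(x,a)$ confirmed so far, initially $\{0\}$. While some pair $(x,a)$ is still possible and has a feature outside $W'$, ask whether $\xi(x)=a$. No pair is asked twice. Each positive answer increases $\dim W'$, so there are at most $dK$ positive answers. The true pairs always remain possible, so $W'=W$ at termination.

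Let $q'(\cdot|x)$ be the conditional law of $\xi(x)$ given all answers. The coordinates of $\xi$ remain conditionally independent throughout, and $\mathbb E_{q'}v$ is the final value of a martingale starting at $\mathbb E_qv$. A question answered positively with conditional probability $s$ produces an increment with conditional second moment at most $2m\alpha^2dK\,s(1-s)$. The expected sum of these probabilities $s$ is the expected number of positive answers. Hence
$$\mathbb E\|\mathbb E_{q'}v-\mathbb E_qv\|_2^2\le2mu^2.$$
By Jensen's inequality, the left side is also at most $\mathbb E\|\mathbb E_\xi v-\mathbb E_qv\|_2^2\le mu$. It is therefore at most $2\beta^2$.

By Markov's inequality, some outcome satisfies both $\mu_q\{z\notin W\}\le3u$ and $\|\mathbb E_{q'}v-\mathbb E_qv\|_2\le3\beta$. Apply Lemma 3 to this $q'$, with any sufficiently small $L$. The resulting $\pi$ satisfies $\delta(q,\pi)\le46\beta$. It also agrees with every confirmed pair, so the range of $\Psi_\pi$ contains $W$. $\square$

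## C DETAILS OF SECTIONS 4 AND 5 (UPPER BOUNDS)

Policies modulo null sets form a Polish subspace of $L^1(\mathcal D)$, and $\delta$ and $V_L$ are Borel functions. The roundings can therefore be selected as universally measurable functions of $q_t$.

**Proof of Theorems 5 and 8.** Set
$$\eta=\sqrt{\frac H{12dKT}},\qquad\frac1L=\max\{4\eta,\ 10^4\alpha\ln(12dK)\}.$$
If $L\ge1$, Lemmas 2 and 3 give
$$\mathcal R_T^*\le43\beta T+\kappa\Big(\frac{2H}\eta+24\eta dKT+4\cdot10^4\,uT\ln(12dK)\Big),$$
and $2H/\eta+24\eta dKT\le14\sqrt{dKHT}$. If $L<1$, the right side exceeds $4dKT\ge2mT$, so any learner satisfies the bound.

For finite $\mathcal X$, use Lemma 4 with $L=\sqrt T$ and $\eta=1/(4L)$. Let $\tau_{\max}$ be the largest finite value of $\tau_{\Psi_\pi}(z)$ over the finitely many policies and features. Then $V_L\le3uL+m\tau_{\max}$, and Lemma 2 gives
$$\mathcal R_T^*\le(46\beta+9\kappa u)T+\kappa(8H+3m\tau_{\max})\sqrt T.$$

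To obtain the statements involving $\rho$, note that $\rho<m$ implies $\max\{\beta,\kappa u\}\le\rho$ in both models. If $\rho=m$, use $\mathcal R_T^*\le2mT$. $\square$

**Proof of Lemma 6.** We use the Lagrangian argument behind the generalised Neyman–Pearson lemma (Dantzig and Wald, 1951). Let $\mathcal P$ be the set of measurable maps $p:\mathcal X\to\operatorname{Conv}(\mathcal A)$. It is convex and weakly compact in $L^2(\mathcal D)$. Let $\Gamma(p)$ list the moments $\mathbb E[p_k(X)X]$ and $\mathbb E[p_k(X)XX^\top]$. Let $p^0(x)$ be the mean of $q(\cdot|x)$, which lies in the relative interior of $\operatorname{Conv}(\mathcal A)$.

We claim that $y_0=\Gamma(p^0)$ lies in the relative interior of $\Gamma(\mathcal P)$. Every linear functional of $\Gamma(p)$ has the form $\mathbb E\langle\phi(X),p(X)\rangle$. If $p^0$ minimises it, then $p^0(x)$ minimises $\langle\phi(x),\cdot\rangle$ over $\operatorname{Conv}(\mathcal A)$ for almost every $x$. That function is then constant on $\operatorname{Conv}(\mathcal A)$, so the functional is constant on $\Gamma(\mathcal P)$. This proves the claim.

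Choose a coordinate $x_i$ that is nonconstant on the affine subspace, and let
$$F(p)=\mathbb E\Big[X_i^3\sum_k2^kp_k(X)\Big].$$
The function $y\mapsto\min\{F(p):\Gamma(p)=y\}$ is finite and convex on $\Gamma(\mathcal P)$, so it has a subgradient $\lambda$ at $y_0$. A minimiser $p^*$ at $y_0$ then minimises
$$F(p)-\langle\lambda,\Gamma(p)\rangle=\mathbb E\sum_kp_k(X)f_k(X)$$
over all of $\mathcal P$. Here $f_k(x)$ is $2^kx_i^3$ plus a polynomial of degree at most two. Consequently, $p^*(x)$ minimises $\sum_kp_kf_k(x)$ for almost every $x$.

For distinct actions $a,a'$ we have $\sum_k2^k(a_k-a'_k)\ne0$. Thus $\sum_k(a_k-a'_k)f_k$ is a nonzero polynomial on the subspace, and ties have probability zero. So $p^*$ agrees almost everywhere with the index policy of $(f_k)$. $\square$

**Proof of Theorem 7.** Mix $q_t$ with the uniform distribution on $\mathcal A$, giving the latter weight $1/(2T)$, and apply Lemma 6. The resulting $\pi_t$ satisfies $\delta(q_t,\pi_t)\le m/T$ and $\Psi_{\pi_t}\succeq\Psi_{q_t}/2$. Hence $V_L(q_t,\pi_t)\le2dK$. Lemma 2, with the tuning above and $\alpha=0$, completes the proof. $\square$

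## D DETAILS OF SECTION 6 (LOWER BOUNDS)

**Proof of Theorem 9.** Let $\mathcal D$ be uniform on the contexts $s_j\boldsymbol e_i$, for $i\in[d]$ and distinct $s_1,\dots,s_n\in[1-\epsilon,1]$. Then $u=K/n$, and every matrix with entries in $[-1,1]$ is admissible. We call $i$ the *direction* of the context. When computing regret we replace every $s_j$ by $1$. This changes the regret by at most $2m\epsilon$ per round, and we take $\epsilon$ small enough to make this negligible.

*Semi-bandit feedback.* We use the determinant method of Lovász et al. (1986). Let $h$ be the largest power of two not exceeding $m$, and let $B=\min\{n,\lfloor K/h\rfloor\}$. Let $J$ be the largest power of two not exceeding $\min\{h,n/B\}$. Take a Hadamard matrix $U$ of order $J$ whose first column is $\mathbf1$, and set $Q=(U+\mathbf1\mathbf1^\top)/2$. This is a binary matrix with $|\det Q|=2^{1-J}J^{J/2}$.

If the $\ell_1$ balls of radius $r$ centred on $Q\mathbb Z^J$ cover $\mathbb R^J$, then comparing volumes gives $(2r)^J/J!\ge|\det Q|$. This forces $r\ge J^{3/2}/(4e)$. Hence there is $y\in[0,1]^J$ such that $Qy$ is at $\ell_1$ distance at least $J^{3/2}/(4e)$ from $Q\mathbb Z^J$.

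Take $B$ disjoint blocks of $h$ coordinates. Let $a_{b,j}$ be column $j$ of $Q$, with each entry repeated $h/J$ times, placed in block $b$. Let $\mathcal A$ consist of these vectors and $0$. Since $BJ\le n$, the point $a^\star=\frac1n\sum_{b,j}y_ja_{b,j}$ lies in $\operatorname{Conv}(\mathcal A)$. Every average $\bar a$ of $n$ actions satisfies
$$\|\bar a-a^\star\|_1\ge\frac{Bh\sqrt J}{4en}\ge\frac1{4e\sqrt2}\min\Big\{\frac Bnh^{3/2},\ h\sqrt{\frac Bn}\Big\}\ge\frac{\rho_{\rm semi}}{16e}.$$
The last step uses $B/n\ge\min\{1,u/(2h)\}$ and $h\ge m/2$.

Let $\bar a_{t,i}$ be the average action of $\pi_t$ in direction $i$. The adversary sets row $i$ of $\Theta_t$ to $\operatorname{sgn}(\bar a_{t,i}-a^\star)$. In every round, $\mathcal L_t(\pi_t)$ then exceeds the loss of $a^\star$ by at least $\rho_{\rm semi}/(16e)$. Since $a^\star$ is a fixed mixture of constant policies, the bound on $\mathcal R_T$ follows. This argument applies under any feedback.

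*Full-bandit feedback.* If $K\le3$, then $\rho_{\rm full}\le\sqrt3\rho_{\rm semi}$ and the previous construction suffices. Let $K\ge4$, and let $h$ be the largest power of two not exceeding $\min\{2m,K\}$. In each of $\lfloor K/h\rfloor$ disjoint blocks, place the $h-1$ nonconstant columns of a Hadamard matrix of order $h$ with first column $\mathbf1$. This gives vectors $g_1,\dots,g_J$ with $J>K/4$, so $J-1\ge K/8$. Let $a_j$ indicate the positive entries of $g_j$, and let $\mathcal A=\{a_1,\dots,a_J\}$. Then
$$\|a_j\|_1=h/2\le m,\qquad\langle g_j,a_{j'}\rangle=(h/2)\,\mathbb 1[j=j'].$$

First run the learner against the adversary whose rows always equal $-g_1/3$. Let $f_{i,j}$ be the expected fraction of rounds in which $\pi_t$ assigns $a_j$ to some context of direction $i$. Call direction $i$ *neglected* if $f_{i,j(i)}\le1/4$ for some $j(i)\ge2$.

The actual adversary modifies each neglected row $i$. It adds $-\frac23g_{j(i)}$ in exactly those rounds in which no context of direction $i$ is assigned $a_{j(i)}$. No feedback changes, so the law of $(\pi_t)$ is the same as in the first run.

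In a neglected direction, the learner's loss is at least $-h/6$, while $a_{j(i)}$ has expected average loss at most $-h/4$. In any other direction, at least $(J-1)/4$ of the $n$ contexts receive an action other than $a_1$ on average, and each loses $h/6$ relative to $a_1$. Comparing with $a_{j(i)}$ and $a_1$ respectively gives
$$\frac{\mathcal R_T}T\ge\min\Big\{\frac h{12},\ \frac{h(J-1)}{24n}\Big\}\ge\frac{\rho_{\rm full}}{384}.\qquad\square$$

**Proof of Corollary 10.** Theorems 5 and 8 give the upper bounds. Theorem 9 with $n=\lceil1/(d\alpha)\rceil\le2/(d\alpha)$ gives the lower bound $\Omega(\rho T)$. It remains to prove the square-root term.

Let $T'=\lfloor T/(2d)\rfloor$. For $K\ge2m$ and $T'\ge mK$, there are an action set and a random sequence of $T'$ loss vectors in $[0,1]^K$ on which every non-contextual algorithm has expected regret at least $R=\widetilde\Omega(\kappa\sqrt{mKT'})$. For semi-bandit feedback, apply Auer et al. (2002) to $\lfloor K/m\rfloor$ disjoint actions with equal losses within each action. For full-bandit feedback, this is the lower bound of Cohen et al. (2017).

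Use the contexts of Theorem 9 with $\epsilon\le1/T$, and draw an independent sequence for each direction. The adversary advances a sequence by one step after each visit to its direction, and uses zero losses once the sequence is exhausted. The learner's play in one direction is a randomised non-contextual algorithm. If the game continued until all sequences were exhausted, each direction would therefore contribute at least $R$.

By Chernoff's bound, a given sequence is unfinished at time $T$ with probability at most $e^{-T'/4}$. Stopping at time $T$ thus costs at most $mT'e^{-T'/4}\le2m$ per direction. For some draw of the sequences,
$$\mathcal R_T\ge d(R-2m)-2m=\widetilde\Omega\big(\kappa\sqrt{dmKT}\big).\qquad\square$$

**Proof of Theorem 11.** Let $\epsilon=1/T$ and $X=(1,s)$. The variable $s$ is uniform on $[-\epsilon,\epsilon]$ with probability $3/4$, and uniform on each of $[1-\epsilon,1]$ and $[-1,-1+\epsilon]$ with probability $1/8$. It is symmetric, and $\mathbb E|s|\ge1/5$.

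Up to a null set, a quadratic index policy gives one of the two actions an interval of values of $s$. Denote this action by $k_t$ and its interval by $I_t$. With expectations over $s$ only, set
$$b_t=\mathbb P(s\in I_t)-\tfrac12,\qquad\nu_t=\mathbb E[s\mathbb 1_{I_t}],\qquad w_t=|b_t|+|\nu_t|.$$
Here $w_t$ measures how far $\pi_t$ is from the even mixture of the two actions. We claim that
$$\mathbb E[s^2\mathbb 1_{I_t}]\le w_t+2\epsilon.\tag{7}$$
If $I_t$ meets both outer clusters, it contains the middle one. Then $w_t\ge1/4$, while $\mathbb Es^2\le1/4+\epsilon^2$. Otherwise, by symmetry, we may assume that $s\ge-\epsilon$ almost surely on $I_t$. There $s^2\le s+2\epsilon$, which gives (7).

*The adversaries.* Let $\chi_t=1$ if $k_t=1$ and $\chi_t=-1$ otherwise. Let $\Delta_t=T^{-1/3}/16$ if $\sum_{r\le t}w_r\le T^{2/3}$, and $\Delta_t=0$ otherwise. Adversary $\sigma\in\{-1,1\}$ gives both actions a common loss $\zeta_t$, drawn independently from the density $f(z)=2\cos^2(\pi z)$ on $[-\frac12,\frac12]$. To the loss of action $k_t$ it adds
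$$\tfrac18\operatorname{sgn}b_t+\big(\tfrac18\operatorname{sgn}\nu_t+\sigma\chi_t\Delta_t\big)s.$$
These losses are admissible.

*The regret.* In round $t$, the loss $\mathcal L_t(\pi_t)$ exceeds that of the even mixture by $w_t/8+\sigma\chi_t\Delta_t\nu_t\ge w_t/16$. The difference between the cumulative losses of the two actions is affine in $s$, with slope
$$D_\sigma=\tfrac18\sum_t\chi_t\operatorname{sgn}\nu_t+\sigma\sum_t\Delta_t.$$
By the symmetry of $s$, the best policy improves on the even mixture by at least $\frac12|D_\sigma|\,\mathbb E|s|\ge|D_\sigma|/10$. Under adversary $\sigma$, therefore, $\mathcal R_T^*\ge\mathbb E_\sigma r_\sigma$, where
$$r_\sigma=\tfrac1{16}\sum_tw_t+\tfrac1{10}|D_\sigma|.$$
Both $r_1$ and $r_{-1}$ are nonnegative functions of the announced policies. Either $\sum_tw_t>T^{2/3}$ or $D_1-D_{-1}=T^{2/3}/8$. In both cases $r_1+r_{-1}\ge T^{2/3}/80$.

*Indistinguishability.* Let $P_\sigma$ be the law of the learner's transcript. Since $\int((\sqrt f)')^2=\pi^2$, the Hellinger affinity between $f$ and its shift by $b$ is at least $1-\pi^2b^2/2$. The two adversaries' observations in round $t$ differ by a shift of size $2\Delta_t|s|\mathbb 1_{I_t}$. By (7), their conditional affinity is at least $1-\iota_t$, where $\iota_t=2\pi^2\Delta_t^2(w_t+2\epsilon)$. On every transcript,
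$$\sum_t\iota_t\le\frac{2\pi^2\,(T^{2/3}+2)}{256\,T^{2/3}}\le\frac18.$$
Backward induction over the rounds gives $\int\sqrt{dP_1\,dP_{-1}}\ge7/8$. By the Cauchy–Schwarz inequality, $\int\min\{dP_1,dP_{-1}\}\ge\frac12(7/8)^2$. Hence
$$\max_\sigma\mathbb E_\sigma r_\sigma\ge\frac12\cdot\frac{T^{2/3}}{80}\cdot\frac12\Big(\frac78\Big)^2\ge\frac{T^{2/3}}{500}.\qquad\square$$
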